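# DIMENSION-FREE RATES UNDER SPECTRAL DECAY FOR A RANK TWO ADJOINT BROYDEN METHOD FOR SYMMETRIC NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study Cao's rank two adjoint Broyden update for equations whose Jacobian is symmetric, bounded, uniformly positive definite and Hölder continuous at the solution. With a safeguarded line search, global and Q-superlinear convergence hold without any assumption on the generated matrices. We bound the residual in terms of the relative eigenvalue errors $\mu_1\ge\mu_2\ge\cdots$ of the initial matrix, with constants independent of the dimension. If $\mu_j\le aj^{-p}$, the worst relative residual after $k$ iterations, over all dimensions, is $k^{-pk}e^{O(k)}$ for the original update direction. Updating along the preconditioned residual improves this to $k^{-2pk}e^{O(k)}$ at the same cost. No deterministic method using as many function values and Jacobian–vector products has a larger exponent. The upper bounds extend, through a Gauss–Newton variant, to bi-Lipschitz mappings with a Hölder continuous, symmetric and possibly indefinite Jacobian.

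*Mathematics Subject Classification.* 65H10, 65K05, 90C53.

*Key words and phrases.* Adjoint Broyden update, symmetric nonlinear equations, global convergence, superlinear rate, lower bound.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with symmetric Jacobian. We are concerned with the equation

$$F(x)=0. \tag{1}$$

Write $F_k=F(x_k)$. A quasi-Newton method for (1) moves along $d_k=-B_k^{-1}F_k$. Cao [4] generates the matrices $B_k$ by

$$B_{k+1}=B_k-\frac{B_k\sigma_k\sigma_k^TB_k}{\sigma_k^TB_k\sigma_k}+\frac{F'(x_{k+1})\sigma_k\sigma_k^TF'(x_{k+1})}{\sigma_k^TF'(x_{k+1})\sigma_k}, \tag{2}$$

with $\sigma_k$ parallel to $d_k$. This symmetric counterpart of the adjoint Broyden update [17] needs one Jacobian–vector product.

The main result of [4] is global and superlinear convergence under three assumptions: (A) the Jacobian is bounded and uniformly positive definite; (B) $\|(F'(x_k)-B_k)d_k\|\le\varepsilon\|F_k\|$ for all $k$, with $\varepsilon<1$; and (C) the Jacobian is Hölder continuous at the solution $x^*$. Assumption B concerns the output of the algorithm and can fail for affine $F$. No explicit superlinear rate is given.

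Such rates have since been found for related methods. For classical BFGS, bounds of the form $(C/k)^{k/2}$ are known locally [8, 16] and globally [7, 14]. They involve a trace or Frobenius measure of the initial matrix error. Greedy and random choices of $\sigma_k$ in (2) give rates of the form $\exp(-ck^2/n)$ [11, 15]. Kumada, Marumo and Takeda [9] obtain this rate globally from approximate extreme eigenvectors, and a doubly exponential rate from exact ones. Both of their guarantees begin after a number of iterations of order at least $n$.

For discretized operator equations one needs bounds that remain useful when $k$ is much smaller than $n$. Griewank [5] showed that compactness of the initial error yields local superlinear convergence of secant methods in Hilbert space. For linear equations, the rates of Krylov methods can be expressed through the singular values of a compact perturbation [1, 12, 18]. We prove rates of this kind for (2) on nonlinear problems, with no inner iteration.

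Let $\mu_1\ge\mu_2\ge\cdots$ be the numbers $|\lambda-1|/\sqrt\lambda$, where $\lambda$ runs over the eigenvalues of $B_0^{-1}F'(x^*)$. We add a safeguard to the line search of [4] and compare two choices in (2):

$$\text{rule S: }\ \sigma_k=d_k,\qquad\qquad \text{rule R: }\ \sigma_k=B_k^{-1}F_{k+1}\ \text{ after a full step}.$$

Rule S is the choice of [4]. On affine problems, rule R gives the direction proposed by Ji [6], who proved finite termination and one-step estimates of the matrix error. Residual directions for rank one updates appear in [17]. Under Assumptions A and C alone, we prove the following.

(a) Both rules converge globally and Q-superlinearly for every symmetric positive definite $B_0$ (Theorems 4.1 and 4.3).

(b) If $\mu_j\le a_j$ with $a_j>0$ decreasing to zero, then rule R satisfies, whenever $a_j\le1/4$,

$$\|F_k\|\le4^j(a_1a_2\cdots a_j)^2\,\|F_0\|\qquad\text{for all }k\ge j+C\ln(1/a_j).$$

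The constant $C$ depends on $(a_j)$ and the constants of the problem, but not on $n$ (Theorem 4.6). Each iteration thus gains the *square* of one eigenvalue error.

(c) If $\mu_j\le aj^{-p}$, the worst relative residual over all dimensions is $k^{-pk}e^{O(k)}$ for rule S and $k^{-2pk}e^{O(k)}$ for rule R. The exponent $2p$ is optimal among deterministic methods with the same number of evaluations (Corollary 5.2).

For a semilinear two-point boundary value problem, rule R gives $(C/k)^{4k}$ uniformly in the mesh, in place of the form $(C/k)^{k/2}$ known for BFGS.

Section 2 studies a single update, and Section 3 states the method. Section 4 contains the convergence theorems, including the extension to indefinite Jacobians. Section 5 gives the lower bound and an example, and Section 6 some closing remarks.

## 2. The rank two quasi-Newton update

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ and for the induced matrix norm. Scalars are identified with multiples of $I$. In this section $H$, $H'$ and $J$ are symmetric positive definite, $u$ is a real unit vector, and

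$$P=I-uu^T,\qquad E=H-I.$$

With $y=Ju$, the inverse form of (2) is

$$U(H,J,u)=\Big(I-\frac{uy^T}{u^Ty}\Big)H\Big(I-\frac{yu^T}{u^Ty}\Big)+\frac{uu^T}{u^Ty}.$$

We put $\hat H=U(H,I,u)=PHP+uu^T$.

**Lemma 2.1.** *Let the spectra of $H$ and $J$ lie in $[\Lambda^{-1},\Lambda]$ and $[\kappa^{-1},\kappa]$, and let $H_+=U(H,J,u)$. Then the spectrum of $H_+$ lies in $[(\kappa^2\Lambda)^{-1},\kappa^2\Lambda]$. The matrices $H_+-H$ and $H_+-\hat H$ have rank at most two, and*

$$\|H_+-\hat H\|\le4\kappa^3\Lambda\|J-I\|.$$

*Proof.* The eigenvalues of $\hat H$ are $1$ and those of the compression of $H$ to $u^\perp$. This proves the first claim for $J=I$. The general case follows from $J^{1/2}H_+J^{1/2}=U(J^{1/2}HJ^{1/2},I,u')$, where $u'=J^{1/2}u/\|J^{1/2}u\|$. The rank bounds follow from $PH_+P=PHP=P\hat HP$.

Finally, $I-uy^T/(u^Ty)=P-uw^T$ with $w=Py/(u^Ty)$. Both $\|w\|$ and $|1/(u^Ty)-1|$ are at most $\delta=\kappa\|J-I\|\le\kappa^2$. Hence $\|H_+-\hat H\|\le\Lambda(2\delta+\delta^2)+\delta\le4\kappa^2\Lambda\delta$. □

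We use two potentials. The first ignores small errors, in the spirit of [5]. For $\tau\ge0$ let $\Delta_\tau(H)=\operatorname{tr}(E^2-\tau^2)_+$, where the subscript $+$ denotes the positive part.

**Lemma 2.2.** $\Delta_\tau(\hat H)\le\Delta_\tau(H)-(\|Eu\|^2-\tau^2)_+$.

*Proof.* Put $w=Eu$ and $X=EPE=E^2-ww^T\succeq0$. The singular values of $\hat H-I=PEP$ are at most those of $PE$, whose squares are the eigenvalues of $X$. Therefore

$$\Delta_\tau(\hat H)\le\operatorname{tr}(X-\tau^2)_+\le\Delta_\tau(H).$$

Let $\Pi$ be the orthogonal projector onto the span of $w$ and the eigenvectors of $X$ with eigenvalue above $\tau^2$. Including $w$ raises the rank by at most one, so

$$\Delta_\tau(H)\ge\operatorname{tr}\Pi(X+ww^T-\tau^2)\ge\operatorname{tr}(X-\tau^2)_++\|w\|^2-\tau^2.\qquad\square$$

The second potential is a log-determinant, as in [3, 16], but with a complex shift. Fix $t\in(0,1]$ and let $z=1-t^2/2+\mathrm i\,t\sqrt{1-t^2/4}$. Then

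$$|\lambda-z|^2=(\lambda-1)^2+t^2\lambda\quad(\lambda\in\mathbb R),\qquad|1-z|=t,\qquad\|(H-z)^{-1}\|\le2/t. \tag{3}$$

Let $\mu_1(H)\ge\dots\ge\mu_n(H)$ be the values of $|\lambda-1|/\sqrt\lambda$ at the eigenvalues of $H$, and put $\mu_j(H)=0$ for $j>n$. Define

$$\Psi_t(H)=\sum_j\ln\Big(1+\frac{\mu_j(H)^2}{t^2}\Big)=\ln\frac{|\det(H-z)|^2}{t^{2n}\det H}.$$

To the pair $(H,u)$ we attach

$$b=PHu,\quad c=u^TH^{-1}u,\quad\omega=u^T(H-z)^{-1}u,\quad\zeta=(\hat H-z)^{-1}b,\quad Q=e^{\Psi_t(H)-\Psi_t(\hat H)}.$$

Note that $u^T\zeta=0$ and $\operatorname{Im}\omega>0$.

**Lemma 2.3.** *We have*

$$\hat HH^{-1}u=c(u-b),\qquad(H-z)^{-1}u=\omega(u-\zeta), \tag{4}$$

$$Q=\frac{c}{t^2|\omega|^2},\qquad\|E(H-z)^{-1}u\|^2\le1-\frac1Q. \tag{5}$$

*In particular, $Q\ge1$.*

*Proof.* For $\xi\in\{0,z\}$ write $(H-\xi)^{-1}u=\omega_\xi u+w$ with $u^Tw=0$. Applying $P(H-\xi)$ gives $\omega_\xi b+(\hat H-\xi)w=0$, which yields (4).

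Cramer's rule gives $\det(\hat H-\xi)=(1-\xi)\omega_\xi\det(H-\xi)$, and the formula for $Q$ follows. By the Cauchy–Schwarz inequality, $|\omega|^2\le c\|H^{1/2}(H-z)^{-1}u\|^2$. Hence, by (3),

$$1/Q\le t^2\|H^{1/2}(H-z)^{-1}u\|^2=1-\|E(H-z)^{-1}u\|^2.\qquad\square$$

**Lemma 2.4.** *Let $H'-H$ have rank at most $l$ and norm $\delta$. Then*

$$\Psi_t(H)-\Psi_t(H')\le\sum_{j\le l}\ln\big(1+\mu_j(H)^2/t^2\big), \tag{6}$$

$$\Psi_t(H')-\Psi_t(H)\le2l\ln(1+2\delta/t)+l\ln(1+\delta\|H'^{-1}\|). \tag{7}$$

*Proof.* For $s\ge0$ the set $\{\lambda>0:|\lambda-1|\le s\sqrt\lambda\}$ is an interval $[\xi-R,\xi+R]$. So the number of $j$ with $\mu_j(H)>s$ equals the number of singular values of $H-\xi$ above $R$. A perturbation of rank $l$ changes this number by at most $l$. Thus $\mu_j(H')\ge\mu_{j+l}(H)$, which proves (6).

For (7), apply the bound $|\det(I+X)|\le(1+\|X\|)^{\operatorname{rank}X}$ to $X=(H-z)^{-1}(H'-H)$ and to $X=H'^{-1}(H-H')$. □

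The next lemma produces the squares in our rate. For a real vector $v\ne0$, take $u=v/\|v\|$ and define

$$Z(H,v)=c\,\|v\|\,\|u-\zeta\|.$$

**Lemma 2.5.** *Suppose that $v=E(H-z)w+f$, where $w,f\in\mathbb C^n$, $\|w\|\le W$ and $\|f\|\le\varepsilon W$. Then*

$$Z(H,v)\le(t^2+12\varepsilon)\,Q\,W.$$

*Proof.* Let $Y=\|(H-z)^{-1}v\|$. By (4), $Z(H,v)=cY/|\omega|$. Since $\|u-\zeta\|\ge1$, also $\|v\|\le Y/|\omega|$. The hypothesis and (3) give

$$Y\le\|Ew\|+2\varepsilon W/t.$$

Since $|\lambda-1|\le|\lambda-z|$ for $\lambda>0$,

$$\|Ew\|^2\le W\|E^2w\|\le W\|E(H-z)w\|\le W\big(Y/|\omega|+\varepsilon W\big).$$

Put $\eta=|\omega|Y/W$ and $\theta=4\varepsilon/t^2$. Using $|\omega|\le2/t$, we obtain $\eta\le\sqrt{\eta+\theta}+\theta$. If $\eta>1+3\theta$, then $(\eta-\theta)^2>(1+2\theta)(\eta-\theta)\ge\eta+\theta$, a contradiction. Hence $\eta\le1+3\theta$, and (5) gives

$$Z(H,v)=c\eta W/|\omega|^2=t^2Q\eta W\le(t^2+12\varepsilon)QW.\qquad\square$$

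## 3. The rank two quasi-Newton method

**Algorithm 3. A safeguarded rank two quasi-Newton method**

*Step 0.* Choose $x_0$, a symmetric positive definite $B_0$, constants $r,\rho,\delta_1,\delta_2\in(0,1)$, an integer $i_{\max}\ge0$, and rule S or rule R. Stop if $F_0=0$. Set $k=0$.

*Step 1.* Compute $d_k=-B_k^{-1}F_k$.

*Step 2.* If $\|F(x_k+d_k)\|\le\rho\|F_k\|$, call step $k$ *full*, set $x_{k+1}=x_k+d_k$ and go to Step 4.

*Step 3.* With $w=d_k$, look for the first $\alpha\in\{1,r,\dots,r^{i_{\max}}\}$ such that

$$\|F(x_k+\alpha w)\|^2\le\|F_k\|^2-\delta_1\|\alpha F_k\|^2-\delta_2\|\alpha w\|^2. \tag{8}$$

If there is none, take $w=-F_k$ and the first $\alpha\in\{1,r,r^2,\dots\}$ satisfying (8). Set $x_{k+1}=x_k+\alpha w$.

*Step 4.* Stop if $F_{k+1}=0$. If rule R is used and step $k$ is full, set $\sigma_k=B_k^{-1}F_{k+1}$. Otherwise set $\sigma_k=d_k$. Compute $B_{k+1}$ by (2), increase $k$ and go to Step 1.

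If the algorithm stops, we continue the sequence of iterates as a constant. All residual bounds below are trivial from that index on.

*Remark a.* As long as the search along $d_k$ succeeds, rule S generates the iterates of [4]. Some safeguard is necessary. Take

$$F(x)=\begin{pmatrix}1&0\\0&3\end{pmatrix}x,\qquad F_0=\begin{pmatrix}1\\1\end{pmatrix},\qquad B_0=\begin{pmatrix}2&3\\3&5\end{pmatrix}.$$

Then $d_0=(-2,1)^T$ and $\|F(x_0+\alpha d_0)\|^2=2+2\alpha+13\alpha^2$, so the line search of [4] never ends. Falling back on $-F_k$ is a standard device, also used in [9].

We keep the labels of [4] for the assumptions. Let $\Omega=\{x:\|F(x)\|\le\|F_0\|\}$.

**Assumption A.** There are an open convex set $D\supseteq\Omega$ and constants $0<m\le M$ such that $F'(x)$ is symmetric and $mI\preceq F'(x)\preceq MI$ on $D$.

The inclusion is printed the other way in [4], but the iterates are only known to lie in $\Omega$. Assumption A implies

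$$m\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|\qquad(x,y\in D). \tag{9}$$

**Lemma 3.1.** *Let Assumption A hold. Then Algorithm 3 is well defined, and the number of trials in Step 3 is bounded. Moreover $\|F_{k+1}\|\le q\|F_k\|$, where*

$$q=\max\{\rho,(1-\delta_1\alpha_*^2)^{1/2}\}<1,\qquad\alpha_*=\min\Big\{r^{i_{\max}},\frac rM,\frac{rm}{\delta_1+\delta_2}\Big\}.$$

*Proof.* Positive definiteness of $B_k$ is preserved by Lemma 2.1. Let $\alpha\le1/M$. While the segment from $x_k$ to $x_k-\alpha F_k$ lies in $D$, we have $F(x_k-\alpha F_k)=(I-\alpha\bar J)F_k$, where $\bar J$ is an average of Jacobians. Thus

$$\|F(x_k-\alpha F_k)\|\le(1-\alpha m)\|F_k\|.$$

The segment therefore stays in the closed subset $\Omega$ of $D$ and cannot leave $D$. If also $\alpha\le m/(\delta_1+\delta_2)$, then (8) holds with $w=-F_k$. Hence every step length accepted in Step 3 is at least $\alpha_*$, and the claims follow. □

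## 4. Global and superlinear convergence

**Theorem 4.1.** *Let Assumption A hold. Then (1) has a unique solution $x^*$, and under either rule*

$$m\|x_k-x^*\|\le\|F_k\|\le q^k\|F_0\|.$$

*Proof.* By Lemma 3.1 and (9), the iterates form a Cauchy sequence in $\Omega$ whose limit solves (1). All solutions lie in $\Omega$, so (9) gives uniqueness and the error bound. □

**Assumption C.** There are $L\ge0$ and $\nu\in(0,1]$ such that $\|F'(x)-F'(x^*)\|\le L\|x-x^*\|^\nu$ on $D$.

Since $F'$ is bounded on $D$, this is equivalent to the local condition in [4], after enlarging $L$.

By the *data* we mean $m$, $M$, $\nu$, the parameters of the algorithm, and upper bounds for $L\|F_0\|^\nu$, $\|B_0\|$ and $\|B_0^{-1}\|$. Unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend only on the data. In particular, they do not depend on $n$, $k$ or $t$.

Put $A=F'(x^*)$ and

$$H_k=A^{1/2}B_k^{-1}A^{1/2},\qquad J_k=A^{-1/2}F'(x_k)A^{-1/2},\qquad g_k=A^{-1/2}F_k,$$

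$$h_k=A^{1/2}d_k=-H_kg_k,\qquad v_k=A^{1/2}\sigma_k,\qquad u_k=v_k/\|v_k\|.$$

Then $H_{k+1}=U(H_k,J_{k+1},u_k)$. The symbols $E_k,\hat H_k,b_k,c_k,\omega_k,\zeta_k,Q_k$ refer to the pair $(H_k,u_k)$, and $\mu_j=\mu_j(H_0)$. Finally, let

$$\varepsilon_k=(\|F_k\|/\|F_0\|)^\nu,\qquad\text{so that }\varepsilon_0=1,\quad\varepsilon_{k+1}\le q^\nu\varepsilon_k.$$

**Lemma 4.2.** *Let Assumptions A and C hold. Under either rule the following are true.*

(i) *$\|H_k\|\le C$, $\|H_k^{-1}\|\le C$ and $\|H_{k+1}-\hat H_k\|\le C\varepsilon_k$.*

(ii) *If step $k$ is full, then $g_{k+1}=H_k^{-1}E_kh_k+O(\varepsilon_k\|h_k\|)$.*

(iii) *There is $\tau\in(0,1]$, depending only on the data, such that $\|E_ku_k\|\ge2\tau$ whenever step $k$ is not full and $\varepsilon_k\le\tau$.*

*Proof.* We have $\|J_{k+1}-I\|\le C\varepsilon_k$ and $J_{k+1}\succeq(m/M)I$. So Lemma 2.1 applies with $\kappa=1+C\varepsilon_k$. Since $\sum\varepsilon_k\le C$, we obtain (i). In particular, $\|F_k\|$, $\|g_k\|$, $\|h_k\|$ and $\|d_k\|$ agree up to constant factors.

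If $x_k+d_k\in D$, Assumption C gives

$$F(x_k+d_k)=F_k+Ad_k+O(\varepsilon_k\|F_k\|). \tag{10}$$

As $A^{-1/2}(F_k+Ad_k)=g_k+h_k=H_k^{-1}E_kh_k$, this proves (ii).

By (9), a ray from $x^*$ remains in $\Omega$, and so cannot leave $D$, up to distance $\|F_0\|/M$. Also $\|x_k+d_k-x^*\|\le C\varepsilon_k\|F_0\|$. Hence (10) applies when $\varepsilon_k$ is below a constant. If such a step is not full, then $u_k=h_k/\|h_k\|$, and (10) gives $\rho\le C(\|E_ku_k\|+\varepsilon_k)$. This proves (iii). □

Choose $\tau_0>0$, depending only on the data, with $\tau_0\le\tau/\|H_0\|^{1/2}$, and put

$$N=\#\{j:\mu_j>\tau_0\}.$$

At most $N$ eigenvalues of $E_0$ exceed $\tau$ in modulus. If $\mu_j\le a_j$ for a fixed sequence $a_j\to0$, then $N$ is bounded independently of $n$. We call a value of $F$ or a Jacobian–vector product a *query*.

**Theorem 4.3.** *Let Assumptions A and C hold. Under either rule, at most $C(1+N)$ steps are not full, and $k$ iterations use at most $2k+C(1+N)$ queries. The iterates reach $x^*$ or converge to it Q-superlinearly.*

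*Proof.* The $\ell^1$ distance between the ordered eigenvalues of two symmetric matrices is at most the trace norm of their difference [2, Chapter III]. For $H_{k+1}$ and $\hat H_k$ this trace norm is $O(\varepsilon_k)$, because the difference has rank at most two. Hence $\Delta_s(H_{k+1})\le\Delta_s(\hat H_k)+C\varepsilon_k$ for all $s\ge0$. Lemma 2.2 now gives

$$\sum_k(\|E_ku_k\|^2-s^2)_+\le\Delta_s(H_0)+C. \tag{11}$$

Take $s=\tau$. Since $\Delta_\tau(H_0)\le CN$, Lemma 4.2(iii) bounds the number of steps that are not full. A full step uses two queries, and any other step uses a bounded number.

Next consider a full step. We claim that

$$\|g_{k+1}\|\le C(\|E_ku_k\|+\varepsilon_k)\|g_k\|. \tag{12}$$

For rule S this follows from Lemma 4.2(ii). For rule R that lemma reads

$$v_k=H_kg_{k+1}=E_kh_k+O(\varepsilon_k\|h_k\|), \tag{13}$$

and multiplication by $u_k^T$ gives (12). By (11) with $s=0$, we have $E_ku_k\to0$. Together with (9) and (12), this proves Q-superlinear convergence. □

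For $t>0$ let $T(t)=\min\{k:\varepsilon_k\le t^2\}$. For $t\in(0,1]$ we have $T(t)\le C\ln(2/t)$, and we put

$$\Gamma(t)=(1+N+T(t))\ln(2/t).$$

Splitting the sum at $i=T(t)$ and using the geometric decay of $\varepsilon_i$, we see that for any constant $C'$ depending on the data,

$$\sum_i\ln(1+C'\varepsilon_i/t^2)\le C\Gamma(t). \tag{14}$$

**Lemma 4.4.** *Let Assumptions A and C hold, and let $F_k\ne0$. Under either rule,*

$$\sum_{i<k}\ln Q_i\le\sum_{j\le2k}\ln(1+\mu_j^2/t^2)+C\Gamma(t)\qquad(0<t\le1).$$

*Proof.* By (7) and Lemma 4.2(i),

$$\ln Q_i\le\Psi_t(H_i)-\Psi_t(H_{i+1})+6\ln(1+C\varepsilon_i/t^2). \tag{15}$$

Sum over $i<k$. The matrix $H_k-H_0$ has rank at most $2k$, so (6) and (14) give the result. □

For a full step under rule R, put $Z_k=Z(H_k,v_k)$. Since $v_k=H_kg_{k+1}$ and $\|\zeta_k\|\le C/t$,

$$C^{-1}\|F_{k+1}\|\le Z_k\le Ct^{-1}\|F_{k+1}\|. \tag{16}$$

**Lemma 4.5.** *Let Assumptions A and C hold and use rule R. If steps $k$ and $k+1$ are full and $F_{k+2}\ne0$, then*

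$$Z_{k+1}\le(t^2+C\varepsilon_k)\,Q_{k+1}Z_k\qquad(0<t\le1).$$

*Proof.* We have $g_{k+1}=\|v_k\|H_k^{-1}u_k$. By Lemma 4.2(i), (4) and (16),

$$h_{k+1}=-\hat H_kg_{k+1}+O(\varepsilon_kZ_k)=c_k\|v_k\|(b_k-u_k)+O(\varepsilon_kZ_k).$$

Apply (13) at index $k+1$. Since $(\hat H_k-I)u_k=0$, we get

$$v_{k+1}=c_k\|v_k\|(\hat H_k-I)b_k+O(\varepsilon_kZ_k).$$

Let $w=c_k\|v_k\|\zeta_k$. Then $\|w\|\le Z_k$ and $c_k\|v_k\|b_k=(\hat H_k-z)w$. Replacing $\hat H_k$ by $H_{k+1}$ gives

$$v_{k+1}=E_{k+1}(H_{k+1}-z)w+O(\varepsilon_kZ_k).$$

Lemma 2.5 with $W=Z_k$ completes the proof. □

We can now prove the main theorem.

**Theorem 4.6.** *Let Assumptions A and C hold and use rule R.*

(i) *For all $k\ge0$ and $t\in(0,1]$,*

$$\|F_k\|\le e^{C\Gamma(t)}\,t^{2k}\prod_{j\le2k}\Big(1+\frac{\mu_j^2}{t^2}\Big)\|F_0\|.$$

(ii) *There is $C_0\ge1$, depending only on the data, with the following property. If $a_1\ge a_2\ge\dots>0$, $\mu_i\le a_i$ for all $i$, and $a_j\le1/4$, then*

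$$\|F_k\|\le4^j(a_1\cdots a_j)^2\|F_0\|\qquad\text{for all }k\ge j+C_0(1+N+T(a_j)).$$

*In particular, this bound holds for $k\ge j+C(N+\ln(1/a_j))$.*

*Proof.* We may assume $F_k\ne0$. Suppose that the $l\ge1$ steps $s,\dots,s+l-1$ are full, where $s+l\le k$. Applying Lemma 4.5 $l-1$ times, and using (16) and $Q_i\ge1$, we obtain

$$\|F_{s+l}\|\le Ct^{2l-3}\prod_{i=s}^{s+l-1}\big[(1+C\varepsilon_i/t^2)Q_i\big]\,\|F_s\|. \tag{17}$$

By Theorem 4.3, the first $k$ steps consist of at most $C(1+N)$ maximal runs of full steps and at most $C(1+N)$ other steps. The latter do not increase the residual. Therefore

$$\|F_k\|\le(2/t)^{C(1+N)}\,t^{2k}\prod_{i<k}\big[(1+C\varepsilon_i/t^2)Q_i\big]\,\|F_0\|.$$

Now (14) and Lemma 4.4 give (i).

For (ii), take $t=a_j$. The factor $1+\mu_i^2/t^2$ is at most $2a_i^2/t^2$ for $i\le j$, and at most $2$ for $i>j$. Thus, for $k\ge j$,

$$\|F_k\|\le e^{C\Gamma(t)}(2t)^{2(k-j)}\,4^j(a_1\cdots a_j)^2\|F_0\|.$$

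Since $t\le1/4$, we have $2t\le(t/2)^{1/3}$. Hence $e^{C\Gamma(t)}(2t)^{2(k-j)}\le1$ once $k-j\ge\frac32C(1+N+T(t))$. □

**Corollary 4.7.** *Let Assumptions A and C hold and use rule R.*

(i) *If $\mu_j\le aj^{-p}$ with $a,p>0$, then for $k\ge2$,*

$$\|F_k\|\le(2a)^{2k}(k!)^{-2p}e^{O(\ln^2k)}\|F_0\|,$$

*where the implied constant depends only on the data, $a$ and $p$.*

(ii) *Let $\mu_j\le e^{-\ell_j}$, where $\ell_j$ is nondecreasing, $\ell_j\to\infty$ and $\ell_{2j}=O(\ell_j)$ as $j\to\infty$. Then*

$$\|F_k\|\le\exp\big(-(2-o(1))(\ell_1+\dots+\ell_k)\big)\|F_0\|,$$

*where the term $o(1)$ depends only on the data and $(\ell_j)$.*

(iii) *For each fixed problem, $\|F_{k+n+3}\|=O(\|F_k\|^{1+3\nu/2})$, with a constant depending on the problem. Hence the R-order exceeds one.*

*Proof.* (i) For large $k$, apply Theorem 4.6(ii) with $j=k-\lceil C'\ln k\rceil$ and $C'$ large, and use $k!/j!\le k^{k-j}$. The remaining $k$ are absorbed in the constant.

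(ii) Put $a_j=e^{-\ell_j}$ and $S_j=\ell_1+\dots+\ell_j$. The hypotheses give $j\ell_j=O(S_j)$ and $j=o(S_j)$. Let $T_j$ be the supremum of $T(a_j)$ over all problems with the given data and majorant. It is finite by Theorem 4.1.

Fix $0<\delta\le1/(4C_0)$ and let $i=\lceil\delta j\rceil$. The ratio $\ell_j/\ell_i$ stays bounded as $j\to\infty$, so $\nu(2S_i-i\ln4)\ge2\ell_j$ for large $j$. Theorem 4.6(ii) at index $i$ then gives

$$T_j\le\delta j+C_0T_{\lceil\delta j\rceil}+O(1).$$

By induction $T_j=O(j)$. Taking upper limits then gives $\limsup T_j/j\le2\delta$. As $\delta$ is arbitrary, $T_j=o(j)$.

For large $k$ we may therefore apply Theorem 4.6(ii) with $j=\lfloor(1-\delta)k\rfloor$. Since $S_j\ge S_k-(\delta k+1)\ell_k\ge(1-O(\delta))S_k$, the claim follows on letting $\delta\to0$.

(iii) For large $k$ all steps are full. Use (17) with $s=k$, $l=n+3$ and $t^2=\varepsilon_k$. By (15) and $\Psi_t\ge0$, the product in (17) is at most $C^le^{\Psi_t(H_k)}\le C^{l+n}t^{-2n}$. So $\|F_{k+n+3}\|=O(t^3\|F_k\|)$. □

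We next bound the rate of the original update direction.

**Theorem 4.8.** *Let Assumptions A and C hold and use rule S. If $\mu_j\le aj^{-p}$ with $a,p>0$, then $\|F_k\|\le k^{-pk}e^{O(k)}\|F_0\|$ for $k\ge1$. The implied constant depends only on the data, $a$ and $p$.*

*Proof.* Assume $F_k\ne0$ and let $\gamma_i=\|F_{i+1}\|/\|F_i\|$. We first find constants $\theta\in(0,1/2]$ and $C_1\ge1$ such that $\gamma_i\le C_1t$ whenever

$$i\le k-2,\qquad\text{step }i\text{ is full},\qquad\varepsilon_i\le t^2,\qquad Q_i,\,Q_{i+1}\le(1-\theta^2)^{-1}. \tag{18}$$

Drop the index $i$. The constants $C$ below do not depend on $\theta$. By (5), $1/|\omega|\le Ct$, so (3) and (4) give $\|\zeta\|\le C$. Multiplying $(H-z)(u-\zeta)=u/\omega$ by $u^T$ gives $u^TEu=z-1+b^T\zeta+1/\omega$. Hence

$$\|Eu\|\le C(t+\|b\|). \tag{19}$$

Let $w=h_{i+1}/\|h_i\|$. By Lemma 4.2, (4) and (19),

$$w=-\hat H(u-H^{-1}u)+O(t)=(c-1)u-cb+O(t),\qquad\|w\|\le C(t+\|b\|).$$

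In particular, $|b^Tw|\ge c\|b\|^2-Ct\|b\|$. On the other hand,

$$w=E_{i+1}(H_{i+1}-z)^{-1}w+(1-z)(H_{i+1}-z)^{-1}w.$$

Since $w$ is parallel to $u_{i+1}$, the first term has norm at most $\theta\|w\|$ by (5). Also $(H_{i+1}-z)^{-1}b=\zeta+O(\varepsilon_i/t)$ is bounded. Thus $|b^Tw|\le(\theta\|b\|+Ct)\|w\|$, and

$$c\|b\|^2\le C\theta\|b\|^2+Ct\|b\|+Ct^2.$$

As $c\ge1/C$, a small constant $\theta$ forces $\|b\|\le Ct$. Then (12) and (19) give $\gamma_i\le C_1t$.

We now count the indices violating (18), using Theorem 4.3, Lemma 4.4 and $Q_i\ge1$. This gives

$$\#\{i<k:\gamma_i>C_1t\}\le C\Gamma(t)+C\sum_{j\le2k}\ln(1+a^2j^{-2p}/t^2).$$

Integrate against $dt/t$ over $[k^{-p},1]$. Since $\gamma_i\le1$, the left side becomes $\sum_{i<k}\big(\ln(\gamma_ik^p/C_1)\big)_+$. The term $\Gamma$ contributes $O(\ln^3(2k))$. The $j$th summand contributes at most a constant times

$$\int_0^{a(k/j)^p}\ln(1+s^2)\,\frac{ds}s=O\big(1+\ln^2(2k/j)\big),$$

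and these bounds add up to $O(k)$. Hence $\prod_{i<k}\gamma_i\le k^{-pk}e^{O(k)}$. □

Positive definiteness can be removed by the Gauss–Newton device of Li and Fukushima [10]. Put $G_k=F'(x_k)F_k$. The *Gauss–Newton variant* of Algorithm 3 uses $d_k=-B_k^{-1}G_k$, the fallback direction $-G_k$, the vector $B_k^{-1}G_{k+1}$ in rule R, and $F'(x_{k+1})^2$ in place of $F'(x_{k+1})$ in (2). The acceptance tests are unchanged. A full step now uses four queries.

**Theorem 4.9.** *Suppose that, on an open convex set $D\supseteq\Omega$, the Jacobian is symmetric, (9) holds, and $\|F'(x)-F'(y)\|\le L\|x-y\|^\nu$. Let $\mu_j$ be defined with $A=F'(x^*)^2$. Then the conclusions of Theorems 4.1, 4.3, 4.6 and 4.8 and of Corollary 4.7 hold for the Gauss–Newton variant. Here $q<1$ depends on the data, and the query count is $4k+C(1+N)$.*

*Proof.* By (9), $m^2I\preceq F'(x)^2\preceq M^2I$ on $D$. Along the fallback direction,

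$$F(x_k-\alpha G_k)=(I-\alpha F'(x_k)^2)F_k+O(\alpha^{1+\nu}\|F_k\|).$$

For $\alpha$ below a constant, the norm of this vector is at most $(1-\alpha m^2/2)\|F_k\|$, and (8) holds. The proofs of Lemma 3.1 and Theorem 4.1 therefore apply.

Define $g_k=A^{-1/2}G_k$ and $J_k=A^{-1/2}F'(x_k)^2A^{-1/2}$. Then $\|g_k\|$ is comparable to $\|F_k\|$, $J_k=I+O(\varepsilon_k)$ and $J_k\succeq(m/M)^2I$. This gives Lemma 4.2(i). In place of (10) we have

$$F'(x^*)F(x_k+d_k)=G_k+Ad_k+O(\varepsilon_k\|F_k\|).$$

The left side has norm at least $m\|F(x_k+d_k)\|$, and after a full step it equals $G_{k+1}+O(\varepsilon_k\|F_k\|)$. This gives Lemma 4.2(ii) and (iii). The later proofs use only these facts, (9) and the relations between $H_k,g_k,h_k,v_k$, which are unchanged. □

## 5. Worst-case and model problems

**Problem 1. Tridiagonal systems.** We use Nemirovsky's resisting oracle argument [13], with weights chosen to fit a given spectral bound.

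**Theorem 5.1.** *Let $1\ge a_1\ge a_2\ge\dots>0$ and $n\ge2l+3$. Consider a deterministic method that is given $x_0=0$, $B_0=I$ and $F_0$, makes at most $l$ further queries, and returns $\bar x$. There is an affine $F$ with symmetric Jacobian, $\frac12I\preceq F'\preceq\frac32I$ and $\mu_j\le a_j$ for all $j$, such that*

$$\|F(\bar x)\|\ge\tfrac12\,4^{-(l+1)}a_2a_3\cdots a_{l+2}\,\|F_0\|.$$

*Proof.* Put $\beta_j=a_{j+1}/4$. For orthonormal vectors $e_1,\dots,e_{l+2}$, to be chosen, let

$$K=\sum_{j=1}^{l+1}\beta_j(e_je_{j+1}^T+e_{j+1}e_j^T),\qquad F(x)=(I+K)x-e_1.$$

The terms with index at least $j$ sum to a matrix of norm at most $2\beta_j$. The remaining terms sum to a matrix of rank at most $j$. Hence the $j$th singular value of $K$ is at most $a_j/2$ for every $j$. It follows that $\|K\|\le1/2$ and $\mu_j\le a_j$.

We may assume that exactly $l$ queries are made. The $i$th query amounts to asking for $Kw_i$ for some vector $w_i$. Put $w_{l+1}=\bar x$. Fix $e_1$. When $w_i$ is announced, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i,w_1,\dots,w_i$, which is possible since $n\ge2l+3$. All later vectors $e_j$ are also orthogonal to $w_i$. So $Kw_i$ is determined by $e_1,\dots,e_{i+1}$, and the answers are consistent with the final $K$.

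By construction $e_{l+2}^T\bar x=0$. Cramer's rule for the tridiagonal block gives

$$|e_{l+2}^Tx^*|=\frac{\beta_1\cdots\beta_{l+1}}{\det(I+K)}\ge\beta_1\cdots\beta_{l+1},$$

because $\operatorname{tr}K=0$ implies $\det(I+K)\le1$. Finally, $\|F(\bar x)\|\ge\frac12\|\bar x-x^*\|$ and $\|F_0\|=1$. □

**Corollary 5.2.** *Fix $a,p>0$ and data with $m\le1/2$, $M\ge3/2$ and $B_0=I$. Let $\mathcal P$ be the class of problems, of all dimensions, that satisfy Assumptions A and C with these data and have $\mu_j\le aj^{-p}$. Then*

$$\sup_{\mathcal P}\ \ln\frac{\|F_k\|}{\|F_0\|}=\begin{cases}-pk\ln k+O(k)&\text{for rule S},\\-2pk\ln k+O(k)&\text{for rule R}.\end{cases}$$

*Both rules use $2k+O(1)$ queries. For every deterministic method with $2k+O(1)$ queries, the corresponding supremum is at least $-2pk\ln k-O(k)$. The implied constants may depend on $a$ and $p$.*

*Proof.* The upper bounds are Theorem 4.8 and Corollary 4.7(i), and the query count is Theorem 4.3. Theorem 5.1 with $a_j=\min\{1,aj^{-p}\}$ gives the lower bound $-pl\ln l-O(l)$ for $l$ queries. Taking $l=2k+O(1)$ settles rule R and the claim about general methods.

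On an affine problem, an iteration of rule S can be simulated from the single product $F'd_k$, together with $F'F_k$ if the fallback is used. By Theorem 4.3, the number of fallbacks is at most some constant $N_1$ on $\mathcal P$. Apply Theorem 5.1 to this simulation, cut off after $l=k+N_1$ queries. The resulting problem belongs to $\mathcal P$, so the simulation completes and returns $x_k$. This gives the lower bound for rule S. □

**Problem 2. A two-point boundary value problem.** Consider

$$-y''+\varphi(y)=f\ \text{ on }(0,1),\qquad y(0)=y(1)=0,$$

where $f\in L^2(0,1)$, $0\le\varphi'\le\gamma$ and $\varphi'$ is Lipschitz. Take any $n$-dimensional subspace $V$ of $H_0^1(0,1)$, identified isometrically with $\mathbb R^n$ through the inner product $\int y'w'$. The Galerkin equations are $F(y)=0$, where

$$\langle F(y),w\rangle=\int_0^1\big(y'w'+\varphi(y)w-fw\big)\qquad(w\in V).$$

Here $F'(y)=I+K(y)$ with $0\le\langle K(y)w,w\rangle\le\gamma\int w^2$. By the min–max principle, the $j$th largest eigenvalue of $K(y)$ is at most $\gamma/(\pi j)^2$. Since $\|y\|_\infty\le\|y'\|_{L^2}$, the Lipschitz constant of $F'$ is bounded independently of $V$.

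With $x_0=0$ and $B_0=I$, the data are therefore independent of $V$, and $\mu_j\le\gamma/(\pi j)^2$. Uniformly in $V$, rule S reduces the residual by a factor $(C/k)^{2k}$ or better, and rule R by a factor $(C/k)^{4k}$ or better.

## 6. Final remarks

With a safeguarded line search, the convergence theorem of [4] holds without Assumption B. Under Assumptions A and C, and polynomial decay of the initial eigenvalue errors, we have determined the exact dimension-free exponent of the method. Changing the update direction doubles this exponent and makes it optimal among deterministic methods.

Our constants come from bounded deterioration and may be exponentially large in the data. We therefore claim no improvement in the dependence on the condition number over [7, 9, 14]. For faster decay, a gap remains between our bounds. If $\mu_j\le e^{-\beta j}$, Corollary 4.7 gives $\exp(-(1-o(1))\beta k^2)$ in every dimension, while Theorem 5.1 with $2k$ queries gives the lower bound $\exp(-(2+o(1))\beta k^2)$. We also do not claim that the Gauss–Newton variant is optimal.
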